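# Variable Viscosity and the Necessity of Weighted Lyapunov Functions in Hyperbolic Boundary Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study diagonal hyperbolic systems with constant velocities and no source term on a cube of any dimension, closed by a compact linear boundary feedback. They are discretized by dimensionally split three-point schemes with upwind boundary fluxes. The viscosity coefficient may depend on the component, on position and on time, and it ranges from the Lax–Wendroff value to a fixed bound below the Lax–Friedrichs value. We prove that the worst decay rate in this family converges, under refinement, to the best rate certified by a weighted $L^2$ Lyapunov function. Any larger rate is violated on every fine grid by an $O(h^{1/2})$ perturbation of the Lax–Wendroff coefficient. In one dimension, the classical sufficient condition $\rho_2(K)<1$ is therefore also necessary for uniform stability of the family. In dimension at least two, the same characterization holds for small variable physical viscosity with flux boundary conditions.

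## 1. Introduction

Weighted $L^2$ norms are the standard Lyapunov functions for the boundary stabilization of hyperbolic systems [3]. In one space dimension they lead to the condition $\rho_2(K)<1$ of Coron, Bastin and d'Andréa-Novel [5], where $\rho_2(K)$ is the smallest norm of the feedback matrix under diagonal scalings. Herty and Thein [8] carried the method over to several dimensions. The resulting conditions are sufficient but conservative. For six or more equations, $\rho_2(K)<1$ is strictly stronger even than the Hale–Silkowski condition, which guarantees stability for all velocities [5, 6].

Discrete Lyapunov functions give mesh-uniform decay for upwind schemes, see [1] in one dimension and [17] in several. The influence of viscosity is less clear. It is studied for one-dimensional schemes in [2], and Bastin, Coron and Hayat [4] show by examples that a small constant diffusion can either improve or destroy stability.

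Herty, Hinzmann, Müller and Thein [7] consider split three-point schemes with an arbitrary constant viscosity coefficient in several dimensions. They bound the discrete Lyapunov function by the continuous decay plus a residual that depends on the solution. In their computations, dissipation accelerates the decay. Their high-order computations also use a limiter, so the dissipation varies in space and time. This raises a question: **which decay rate can be guaranteed if we know only that the viscosity is admissible?**

We answer it for constant velocities, no source term and compact linear feedback. This class contains every feedback matrix in one dimension and every linear static feedback with finitely many sensors or actuators in several. The guaranteed rate is exactly the best Lyapunov rate (Theorem 2.3). For $d\ge2$ the same holds for the viscous equation itself (Theorem 2.2). In this sense the Lyapunov method loses nothing. A scalar equation that is brought to rest in finite time can even be made exponentially unstable by an arbitrarily small viscosity (Example 5.1).

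That the Lyapunov rate is guaranteed follows from an energy estimate. The main result is the converse, for which we know no precedent. Its closest relative is the theorem of robust control that diagonal scalings are exact against arbitrary norm-bounded time-varying operators [11, 12, 14], and our duality argument comes from there. A viscosity is a far more restricted perturbation, since it is local, dissipative and vanishingly small. We show that it can nevertheless steer oscillating waves almost without loss of energy. We then turn the resulting approximate solutions into exact ones, in the spirit of [16].

## 2. Description of the Problem

Let $\Omega=(0,1)^d$, and let $a_1,\dots,a_m\in\mathbb R^d$ have nonzero entries $a_{ik}$. With the outer normal $\mathbf n$, put
$$\Gamma_i^\pm=\{x\in\partial\Omega:\ \pm a_i\cdot\mathbf n>0\},\qquad Y^\pm=\bigoplus_{i=1}^m L^2(\Gamma_i^\pm;|a_i\cdot \mathbf n|\,dS).$$
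Throughout, $K:Y^+\to Y^-$ is a **compact** real linear operator.

**Problem 1 (Feedback control problem).** Find $w=(w_1,\dots,w_m)$ such that
$$\partial_tw_i+a_i\cdot\nabla w_i=0\ \text{ in }\Omega,\qquad w_i=u_i\ \text{ on }\Gamma_i^-,\qquad u(t)=Ky(t),$$
where $y_i=w_i|_{\Gamma_i^+}$.

For $\mu=(\mu_1,\dots,\mu_m)$, let $\|\cdot\|_\mu$ denote the norms of $L^2(\Omega)^m$ and $Y^\pm$ with the weights $e^{\mu_i}$, and also the induced operator norm.

**Definition 2.1 (Lyapunov rate).** A number $\gamma\in\mathbb R$ is a *Lyapunov rate* if there are $\mu_i\in C^\infty(\overline\Omega)$ with
$$a_i\cdot\nabla\mu_i\le-2\gamma,\qquad \|Ky\|_\mu\le\|y\|_\mu\quad\text{for all }y\in Y^+ .$$
The supremum of all Lyapunov rates is denoted by $\gamma_L$.

Then $L(t)=\|w(t)\|_\mu^2$ is the Lyapunov function of [7, 8], with $C_L=2\gamma$.

The number $\gamma_L$ can be read off at the boundary. Let $\sigma_i(x)$ be the time since the characteristic of component $i$ through $x$ entered $\Omega$, and let $\sigma_i^+(x)$ be the time until it leaves. Both are minima of $d$ affine functions. Let $X$ be the set of characteristics of all components, with the measure $|a_i\cdot\mathbf n|\,dS$, and let $\tau=\sigma+\sigma^+$ be the transit time. Following characteristics identifies both $Y^-$ and $Y^+$ isometrically with $L^2(X)$. Put
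$$T_\gamma=Ke^{\gamma\tau},\qquad \rho_2(T)=\inf\big\{\|E^{1/2}TE^{-1/2}\|:\ E>0,\ \ E,1/E\in L^\infty(X)\big\}.$$
By Lemma 3.1 below, $\gamma_L$ is the unique root of $\rho_2(T_\gamma)=1$, and $\gamma_L=+\infty$ if there is no root. For $d=1$ we have $X=\{1,\dots,m\}$, and $\rho_2(K)$ is the quantity introduced in [5].

### 2.1. Feedback control problem with variable viscosity

**Problem 2 (Viscous problem).** Given bounded measurable $q_i(t,x)$ with $\inf q_i>0$, find $w$ such that
$$\partial_tw_i+a_i\cdot\nabla w_i=\nabla\cdot(q_i\nabla w_i)\ \text{ in }\Omega,$$
$$(a_iw_i-q_i\nabla w_i)\cdot\mathbf n=(a_i\cdot\mathbf n)u_i\ \text{ on }\Gamma_i^-,\qquad \partial_{\mathbf n}w_i=0\ \text{ on }\Gamma_i^+,\qquad u=Ky.$$

Here the inflow flux is prescribed, whereas [7] prescribes the inflow value. The associated bilinear form is bounded on $H^1(\Omega)^m$ and satisfies Gårding's inequality, so the problem is well posed in $L^2$.

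**Theorem 2.2 (Decay under variable viscosity).** *Let $K$ be compact.*

1. *If $\gamma<\gamma_L$, there are $C,q_*>0$ such that $\|w(t)\|\le Ce^{-\gamma t}\|w(0)\|$ for every solution of Problem 2 with $\sup q_i\le q_*$.*
2. *If $d\ge2$ and $\gamma>\gamma_L$, then for every $q_*>0$ there are smooth time-periodic viscosities $0<q_i\le q_*$ and a solution with $\limsup_{t\to\infty}e^{\gamma t}\|w(t)\|=\infty$.*

### 2.2. Numerical analysis of the discretized problem

Divide $\Omega$ into cubes of side $h=1/M$. Let $\Delta t=\lambda h$ and $t_n=n\Delta t$, with $\lambda$ fixed so that $\nu_{ik}=\lambda a_{ik}$ satisfies $|\nu_{ik}|<1$. Fix $\bar q$ with $\max|\nu_{ik}|\le\bar q<1$.

A time step consists of $d$ sweeps $w^n=w^{n,0}\to w^{n,1}\to\dots\to w^{n,d}=w^{n+1}$. Sweep $k$ acts on each component $i$ and each grid line in direction $k$. With $\nu=\nu_{ik}$, it reads
$$w_j'=w_j-(\mathcal F_{j+1/2}-\mathcal F_{j-1/2}),\qquad \mathcal F_{j+1/2}=\frac\nu2(w_j+w_{j+1})-\frac{q_{j+1/2}}2(w_{j+1}-w_j).\tag{2.1}$$
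At the inflow end of the line the flux is $\nu u^n$. At the outflow end it is $\nu y^n$, where $y^n$ is the value in the adjacent cell before the sweep. The loop is closed by
$$u^{n+1}=\Pi_hKy^n,\tag{2.2}$$
where $\Pi_h$ averages over the boundary faces of the grid.

We call $q$ *admissible* if
$$\nu_{ik}^2\le q\le\bar q$$
at all interior interfaces. It may depend arbitrarily on $i$, $k$, $n$ and the interface. The state $(w^n,u^n)$ is measured by
$$W_n^2=\|w^n\|^2+\Delta t\,\|u^n\|^2 .$$

**Theorem 2.3 (Guaranteed decay rate of the schemes).** *Let $d\ge1$ and let $K$ be compact.*

1. *If $\gamma<\gamma_L$, there are $C,h_0>0$ such that $W_n\le Ce^{-\gamma t_n}W_0$ for all $h\le h_0$, all admissible $q$ and all solutions of (2.1)–(2.2).*
2. *If $\gamma>\gamma_L$, there are $C,h_0>0$ with the following property. For every $h\le h_0$ there are an admissible $q$, periodic in $n$ and with $q\le\nu_{ik}^2+Ch^{1/2}$, and a solution with $\limsup_{n\to\infty}e^{\gamma t_n}W_n=\infty$.*

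*In particular,*
$$\lim_{h\to0}\ \inf_{q,\ W_0\ne0}\ \liminf_{n\to\infty}\Big(-\frac{\log W_n}{t_n}\Big)=\gamma_L .$$

Together with Lemma 3.1, this gives a stability criterion.

**Corollary 2.4.** *For compact $K$, the admissible schemes are exponentially stable, uniformly in $q$ and in small $h$, if and only if $\rho_2(K)<1$. If $\rho_2(K)>1$, then on every sufficiently fine grid some admissible scheme has an exponentially growing solution.*

**Range of schemes.** The value $q=\nu^2$ gives the Lax–Wendroff scheme, and $q=|\nu|$ gives the upwind scheme. A flux limiter with values $\phi\in[0,1]$, such as minmod, gives $q=|\nu|-\phi|\nu|(1-|\nu|)$. Statement 1 therefore covers these nonlinear schemes. Statement 2 does not assert that a particular limiter produces the destabilizing coefficient. The Lax–Friedrichs value $q=1$ is excluded.

**Nature of the instability.** Statement 2 concerns a fixed grid and $n\to\infty$. It is stronger than a loss of uniformity in the constants.

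**Mechanism.** The construction uses waves of length of order $h^{3/4}$. At this scale the dispersion of the Lax–Wendroff scheme is strong, while its dissipation is moderate. Dispersion suppresses the unwanted harmonics that a modulated viscosity generates. What remains is a finite-dimensional control system in which only the energy is constrained.

## 3. Proof of Theorem 2.3

Real operators are complexified when necessary, and they act componentwise on vector-valued functions.

### 3.1. The Lyapunov rate and its dual description

**Lemma 3.1.** *We have $\gamma_L>-\infty$, and $\gamma\mapsto\rho_2(T_\gamma)$ is continuous. If $\gamma<\gamma_L$, then $\rho_2(T_\gamma)<1$, and there is a smooth $\mu$ with $a_i\cdot\nabla\mu_i=-2\gamma$ and $\|K\|_\mu<1$. If $\gamma>\gamma_L$, then $\rho_2(T_\gamma)>1$.*

*Proof.* Continuity holds because $\tau$ is bounded.

Suppose that $\|E^{1/2}T_\gamma E^{-1/2}\|<1$. Regard $\log E$ as a bounded function on $\mathbb R^d$ that is constant in direction $a_i$, and put $\mu_i=\log E-2\gamma\sigma_i$. Then $a_i\cdot\nabla\mu_i=-2\gamma$ and $\|K\|_\mu<1$. Mollification preserves the first relation. The mollified weights converge boundedly and almost everywhere on the faces. Since $K$ is compact, the second relation also persists for a small mollification radius. Thus $\rho_2(T_\gamma)<1$ yields a smooth $\mu$ as in the statement. Compactness also gives $\|T_\gamma\|\to0$ as $\gamma\to-\infty$, so $\gamma_L>-\infty$.

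Conversely, let $\gamma'$ be a Lyapunov rate, and let $E$ be the value of $e^{\mu}$ at the entry point. At the exit point $e^\mu\le Ee^{-2\gamma'\tau}$, so $\|E^{1/2}T_{\gamma'}E^{-1/2}\|\le1$. For $\gamma<\gamma'$ we have $T_\gamma=T_{\gamma'}e^{-(\gamma'-\gamma)\tau}$. A compact operator attains its norm, and $\tau>0$ almost everywhere. Hence $\rho_2(T_\gamma)<1$.

So $\rho_2(T_\gamma)<1$ for $\gamma<\gamma_L$, and $\rho_2(T_\gamma)\ge1$ for $\gamma>\gamma_L$. Apply the three lines theorem with the weights $E_0^{1-z}E_1^z$ and the exponents $(1-z)\gamma_0+z\gamma_1$. It shows that $\rho_2(T_\gamma)$ is log-convex in $\gamma$. The last inequality is therefore strict. ∎

**Lemma 3.2.** *Let $T$ be a compact real operator on $L^2(X)$ with $\rho_2(T)>1$. Then there are $N\in\mathbb N$, $\rho\in(0,1)$ and $F\in L^2(X;\mathbb C^N)$ such that*
$$TF\ne0,\qquad |F|\le\rho\,|TF|\quad\text{a.e. on }X.\tag{3.1}$$

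*Proof.* Choose $\rho_0<1$ with $\rho_0\,\rho_2(T)>1$.

*Separation.* The set
$$\mathcal C=\{|F|^2-\rho_0^2|TF|^2:\ F\in L^2(X;\ell^2),\ \|F\|=1\}\subset L^1(X)$$
is convex, as one sees by forming direct sums. Suppose that it has distance $c>0$ from the nonpositive functions. The Hahn–Banach theorem gives $0\le E\le1$ with $\int Eg\ge c$ for all $g\in\mathcal C$. For scalar $F$ this reads
$$\int EF^2\ge c\|F\|^2+\rho_0^2\int E(TF)^2 .$$
Hence $E\ge c$ and $\rho_0\,\rho_2(T)\le1$, a contradiction. So there are $F_n$ with $\|F_n\|=1$ and $\|(|F_n|^2-\rho_0^2|TF_n|^2)_+\|_{L^1}\to0$.

*Passage to the limit.* The operators $Z_n=\sum_\alpha F_{n,\alpha}\otimes F_{n,\alpha}$ are nonnegative and have trace one. A subsequence converges weakly to a nonnegative trace class operator $Z$. Moreover $TZ_nT^*\to TZT^*$ in trace norm. This is clear for $T$ of finite rank, and it follows for compact $T$ by approximation. By lower semicontinuity of the trace,
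$$\operatorname{tr}(1_SZ1_S)\le\rho_0^2\operatorname{tr}(1_STZT^*1_S)$$
for every measurable $S\subset X$. Also $\rho_0^2\operatorname{tr}(TZT^*)\ge1$. Writing $Z=\sum_\alpha F_\alpha\otimes F_\alpha$ gives $F\in L^2(X;\ell^2)$ with $G:=TF\neq0$ and $|F|\le\rho_0|G|$.

*Reduction to finite $N$.* Put $f=F/|G|$ and $g=G/|G|$, both zero where $G=0$. Let $A_N=\sum_{\alpha\le N}g_\alpha Tf_\alpha$ for $N\le\infty$, where $f_\alpha$ and $g_\alpha$ act by multiplication. Then $\|A_N\|\le\|T\|$ and $A_\infty|G|=|G|$. If $T=b\otimes c$ has rank one, then
$$\|A_\infty-A_N\|\le\|b\|\,\big\|c\,|(f_\alpha)_{\alpha>N}|\big\|\to0 .$$
By approximation, $A_N\to A_\infty$ in norm for every compact $T$. So $A_\infty$ is compact, and for large $N$ there is $\psi\ne0$ with $A_N\psi=\lambda_N\psi$ and $|\lambda_N|>\rho_0$. The function $F'=(\psi f_\alpha)_{\alpha\le N}$ satisfies $|\lambda_N||\psi|\le|TF'|$ and $|F'|\le\rho_0|\psi|$. This gives (3.1). ∎

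### 3.2. Discrete energy estimates

Consider one grid line with $\nu>0$. The case $\nu<0$ follows by reflection. Put $w_0=u$, $w_{M+1}=w_M$ and $\delta_j=w_{j+1}-w_j$. Write $q_j$ for $q_{j+1/2}$, and set $q_0=q_M=\nu$. Then (2.1) includes the boundary fluxes. For a sweep, define
$$\mathcal D=h^d\sum_{\text{lines}}\Big(\delta_0^2+\sum_{j=1}^M(\delta_j-\delta_{j-1})^2\Big),\qquad \|\delta\|^2=h^d\sum_{\text{lines}}\sum_{j=0}^M\delta_j^2,$$
where the outer sums include all components. Summation by parts gives
$$\sum_{j=1}^{M-1}\delta_j^2=-w_1\delta_1+\sum_{j=2}^Mw_j(\delta_{j-1}-\delta_j).$$
Therefore
$$\|w'-w\|^2\le C\|\delta\|^2\le C\big(\|w\|\mathcal D^{1/2}+\mathcal D\big).\tag{3.2}$$
For grid functions in $\Omega$, the weights $e^{\mu_i}$ are evaluated at the cell centers.

**Lemma 3.3.** *Let $\mu$ be smooth. There are $c,C>0$ such that, for small $h$ and all admissible $q$, sweep $k$ satisfies*
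$$\|w'\|_\mu^2\le\|w\|_\mu^2+\Delta t\sum_i(a_{ik}\partial_k\mu_i\,w_i,w_i)_\mu+\Delta t\big[(1+Ch)\|u\|_\mu^2-(1-Ch)\|y\|_\mu^2\big]-c\mathcal D+Ch^{4/3}\|w\|^2.\tag{3.3}$$
*Here $u$ and $y$ are restricted to the faces in direction $k$. If $a_i\cdot\nabla\mu_i\le-2\gamma$, then*
$$\|w^{n+1}\|_\mu^2\le(1-2\gamma\Delta t+Ch^{4/3})\|w^n\|_\mu^2+\Delta t\big[(1+Ch)\|u^n\|_\mu^2-(1-Ch)\|y^n\|_\mu^2\big].\tag{3.4}$$

*Proof.* Put $\alpha=(1+\nu)/2$ and
$$A_j=\Big(\nu+\frac{q_j-\nu^2}{1+\nu}\Big)\delta_j,\qquad B_j=\Big(\nu-\frac{q_j-\nu^2}{1-\nu}\Big)\delta_j .$$
The sweep is $w_j'=\alpha(w_j-A_{j-1})+(1-\alpha)(w_j-B_j)$. Squaring gives the identity
$$(w_j')^2-w_j^2=G_{j-1}-G_j-D_j,$$
where
$$G_j=\nu w_j^2+(1-\alpha)(2w_jB_j-B_j^2),$$
$$D_j=\frac{(q_{j-1}-\nu^2)(1-q_{j-1})}{1-\nu^2}\,\delta_{j-1}^2+\frac{1-\nu^2}4(A_{j-1}-B_j)^2 .$$
Here $G_0=\nu u^2$ and $G_M=\nu y^2$. Since $q\le\bar q<1$, the sum of the $D_j$ controls the terms $(q_j-\nu^2)\delta_j^2$ and $(A_{j-1}-B_j)^2$. It therefore controls $\delta_0^2$ and the terms $(\delta_j-\delta_{j-1})^2$. That is, $h^d\sum D_j\ge c\mathcal D$.

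Multiply the identity by the weights $E_j$ and sum by parts. Use
$$\nu(E_{j+1}-E_j)=\Delta t\,a_{ik}\partial_k\mu_i\,E_j+O(h^2),\qquad |G_j-\nu w_j^2|\le C(|w_j|+|w_{j+1}|)|\delta_j| .$$
This gives the terms in (3.3), up to an error $Ch\|w\|\|\delta\|$. By (3.2) and Young's inequality, this error is at most $\frac c2\mathcal D+Ch^{4/3}\|w\|^2$ for any fixed $c>0$. This proves (3.3).

For (3.4), sum over $k$. The quantities $\|w^{n,k}\|^2$ and the dissipations $\mathcal D^{n,k}$ of the sweeps are bounded by $CW_n^2$. By (3.2), replacing $w^{n,k-1}$ by $w^n$ in the terms containing $\partial_k\mu_i$ costs at most $ChW_n^{3/2}(\sum_k\mathcal D^{n,k})^{1/4}$. This is absorbed in the same way. ∎

*Proof of Theorem 2.3, statement 1.* Take $\gamma<\gamma'<\gamma_L$, and take $\mu$ from Lemma 3.1 for $\gamma'$. Choose $b>1$ with $b\|K\|_\mu^2<1$, and put
$$\mathcal L^n=\|w^n\|_\mu^2+b\,\Delta t\,\|u^n\|_\mu^2 .$$
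Since $\|\Pi_h\|_\mu\le1+Ch$, (2.2) and (3.4) give $\mathcal L^{n+1}\le e^{-2\gamma\Delta t}\mathcal L^n$ for small $h$. ∎

We also need the open loop with periodic data. In the *perturbed scheme*, $u^n$ is prescribed, the outflow flux is $\nu(y^n+b^n)$, and $\Delta t\,f^{n,k}$ is added after sweep $k$. For $P$-periodic sequences, $\|\cdot\|_{\rm per}$ denotes the root mean square of the norm over one period. It includes a sum over the sweeps where relevant.

**Lemma 3.4.** *Let $\mathcal U\subset\mathbb C$ be bounded and open. For small $h$, any $s\in\mathcal U$ and any admissible $P$-periodic $q$, the following holds. The perturbed scheme with data $e^{st_n}(\hat u,\hat f,\hat b)$, where $\hat u,\hat f,\hat b$ are $P$-periodic, has a unique solution $e^{st_n}\hat w^{n,k}$ with $P$-periodic $\hat w$. It is holomorphic in $s$, and*
$$\|\hat w\|_{\rm per}^2+\|\hat y\|_{\rm per}^2+\frac1{P\Delta t}\sum_{n=1}^P\sum_k\hat{\mathcal D}^{n,k}\le C\big(\|\hat u\|_{\rm per}^2+\|\hat f\|_{\rm per}^2+\|\hat b\|_{\rm per}^2\big).\tag{3.5}$$
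*The constant $C$ and the bound on $h$ are independent of $s$, $P$ and $q$.*

*Proof.* Apply (3.3) to real and imaginary parts, with $\mu_i=-\Lambda\sum_kx_k/a_{ik}$. Each sweep then gains a factor $1-\Lambda\Delta t+Ch^{4/3}$.

The source $f$ increases the weighted energy by at most $\Delta t\|w'\|_\mu^2+C\Delta t\|f\|^2$. The error $b$ changes only the last cell of each line, where $|w_M'|\le|y|+C|\delta_{M-1}|$. Its contribution is therefore bounded by half of the negative terms in $y$ and $\mathcal D$, plus $C\Delta t\|b\|^2$.

Choose $\Lambda>2\sup_{\mathcal U}|s|+2$, multiply by $|e^{-2st_n}|$ and sum over a period. This gives (3.5). Existence and holomorphy follow from uniqueness, because the problem is a square finite linear system. ∎

### 3.3. Two auxiliary results

The first result says that modulated damping can move a wave in any direction that lowers its energy. It is reminiscent of steering by repeated projections in quantum mechanics.

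Give $\mathbb C^J$ its real Euclidean inner product. For $\varphi\in(\mathbb R/2\pi\mathbb Z)^J$ and $p\in(0,\infty)^J$, put
$$V_z(\varphi)=\operatorname{Re}\sum_\beta z_\beta e^{\mathrm i\varphi_\beta},\qquad \partial_p=\sum_\beta p_\beta\partial_{\varphi_\beta}.$$
For a function $Q(\varphi)\ge0$, define the real-linear map $\mathcal A[Q]$ by
$$\langle\mathcal A[Q]z,v\rangle=2\operatorname{mean}_\varphi\big(Q\,\partial_pV_z\,\partial_pV_v\big).$$
The part of $\partial_p(Q\partial_pV_z)$ formed by the harmonics $e^{\pm\mathrm i\varphi_\beta}$ is then $-V_{\mathcal A[Q]z}$.

**Lemma 3.5 (Steering).** *Given $J$ and $\rho_1\in(0,1)$, there is $D\in\mathbb N$ with the following property. Let $\max p_\beta\le2\min p_\beta$, let $0<|z'|\le\rho_1|z|$, and let $I$ be an open interval. Then there are nonnegative trigonometric polynomials $Q(\sigma,\cdot)$ of degree at most $D$ in each variable, smooth in $\sigma$ and compactly supported in $I$, such that*
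$$\dot z=-\mathcal A[Q(\sigma,\cdot)]z$$
*carries $z$ to $z'$.*

*Proof.* By scaling we may assume $p\in[1,2]^J$. Fix $z\ne0$, and consider the convex cone of all $\mathcal A[Q]z$ with $Q$ a nonnegative trigonometric polynomial. If $v$ lies in its dual cone, then taking Fejér kernels for $Q$ gives
$$\partial_pV_z\cdot\partial_pV_v\ge0\quad\text{for all }\varphi .$$
After a translation of $\varphi$,
$$\partial_pV_z=\sum r_\beta\sin\varphi_\beta\quad(r\ne0),\qquad \partial_pV_v=\sum(b_\beta\sin\varphi_\beta+c_\beta\cos\varphi_\beta).$$
At each point of $\{0,\pi\}^J$ the first function vanishes with nonzero gradient. So the second function vanishes there too. Thus $\sum\pm c_\beta=0$ for all choices of signs, which gives $c=0$. Now $(r\cdot x)(b\cdot x)\ge0$ on $[-1,1]^J$, so $b$ is a nonnegative multiple of $r$.

The dual cone is therefore the ray through $z$. By the bipolar theorem and convexity, the cone contains every $v$ with $\langle v,z\rangle>0$.

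Each such $v$ is a combination, with positive coefficients, of $2J$ linearly independent vectors $\mathcal A[Q_j]z$. The same $Q_j$ work for nearby $(z,v,p)$, with smooth positive coefficients. Put $L=\log(1/\rho_1)$ and $\eta=L/\sqrt{L^2+\pi^2}$, and cover the compact set
$$\{|z|=|v|=1,\ \langle v,z\rangle\ge\eta,\ p\in[1,2]^J\}$$
by finitely many such neighborhoods. A partition of unity gives a smooth solution $Q\geq0$ of $\mathcal A[Q]z=v$ on this set, of bounded degree.

Finally, join $z$ to $z'$ by a logarithmic spiral that turns through an angle at most $\pi$. Along it, $-\langle\dot z,z\rangle\ge\eta|\dot z||z|$. So the spiral is a trajectory for a suitable $Q$. A reparametrization places the support of $Q$ in $I$. ∎

The second result converts an approximate kernel into an exact one.

**Lemma 3.6.** *Let $\mathcal U$ be an open disc, $s_0,s_1\in\mathcal U$, $C_0\ge1$ and $R_0\in\mathbb N$. There is $\varepsilon_*>0$, depending only on these data, with the following property. Let $\mathcal M(s)$, $s\in\mathcal U$, be a holomorphic family of operators on a Hilbert space, and suppose that*
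$$\|\mathcal M(s)\|\le C_0,\qquad\|(I-\mathcal M(s_1))^{-1}\|\le C_0,\qquad\|(I-\mathcal P)\mathcal M(s)\|\le\tfrac12\tag{3.6}$$
*for an orthogonal projection $\mathcal P$ of rank at most $R_0$. If $\|u-\mathcal M(s_0)u\|<\varepsilon_*\|u\|$ for some $u$, then $I-\mathcal M(s)$ has a nontrivial kernel for some $s\in\mathcal U$.*

*Proof.* Put $\mathcal M'=(I-\mathcal P)\mathcal M$ and $A=\mathcal P\mathcal M(I-\mathcal M')^{-1}$. Then $I-\mathcal M=(I-A)(I-\mathcal M')$ and $\|A\|\le2C_0$. Let $f(s)$ be the determinant of $I-A(s)$ on the range of $\mathcal P$. We have
$$|f|\le(1+2C_0)^{R_0},\qquad |f(s_1)|\ge(2C_0)^{-R_0}.$$
If all the kernels are trivial, then $f$ has no zeros. Harnack's inequality for the nonnegative harmonic function $R_0\log(1+2C_0)-\log|f|$ then bounds $|f(s_0)|$ from below. Cramer's rule bounds $\|(I-\mathcal M(s_0))^{-1}\|$ by a constant $C_*$ that depends only on the data. Take $\varepsilon_*=1/C_*$. ∎

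### 3.4. Construction of the destabilizing viscosity

*Proof of Theorem 2.3, statement 2.* The order in which the constants are chosen matters, and we follow it.

**Part I: Frequencies.** Fix $\gamma_0<\gamma_L<\gamma_1<\gamma$, and put $s_0=-\gamma_1$ and $s_1=-\gamma_0$. Let $\mathcal U\subset\{\operatorname{Re}s>-\gamma\}$ be an open disc containing both. Lemmas 3.1 and 3.2 give $F$, $N$ and $\rho$ satisfying (3.1) for $T=T_{\gamma_1}$. Put $\rho_1=\rho^{1/3}$, and take $D$ from Lemma 3.5 with $J=N+1$.

Let $c_{ik}=(1-\nu_{ik}^2)/(6\nu_{ik}^2)>0$. For $\ell=(\ell_0,\dots,\ell_N)\in\mathbb Z^{N+1}$, define
$$\Xi^{ik}_\ell(p)=c_{ik}\Big[(\ell\cdot p)^3-\sum_{\beta=0}^N\ell_\beta p_\beta^3\Big]+(\ell_0^3-\ell_0)\,p_0^3\sum_{r\ne k}c_{ir}.$$
This polynomial is nonzero unless $\ell=0$ or $\ell=\pm e_\beta$. Indeed, two nonzero entries of $\ell$ produce a mixed monomial. A single nonzero entry produces a positive multiple of $(\ell_\beta^3-\ell_\beta)p_\beta^3$.

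By homogeneity and density of the rationals, there are distinct positive integers $p_0,\dots,p_N$ with $\max p_\beta\le2\min p_\beta$ and
$$\Xi_\ell^{ik}(p)\ne0\quad\text{for all }i,k\text{ and all }\ell\notin\{0,\pm e_\beta\}\text{ with }|\ell|_\infty\le D+1.\tag{3.7}$$
Let $\alpha_*=\frac34\max_\beta p_\beta^4\,\max_i\sum_kc_{ik}$, and choose $\kappa>0$ with $e^{-\kappa\alpha_*\max\tau}\ge\rho_1$. Put
$$P=\lceil2\pi(\kappa\Delta t)^{-1/4}\rceil,\qquad\theta=2\pi/P,$$
so that $\theta^4/\Delta t\to\kappa$ as $h\to0$.

**Part II: The loop operator.** Let
$$Z_i=\{x\in\overline\Omega:\ \sigma_i\le2\sigma_i^+\}.$$
This closed set contains $\Gamma_i^-$. Consider any admissible $P$-periodic $q$ that equals $\nu_{ik}^2$ at the interior interfaces outside $Z_i$. For a $P$-periodic input $\hat u$, let $\hat y$ be the output given by Lemma 3.4 with $\hat f=\hat b=0$, and put
$$(\mathcal M(s)\hat u)^n=e^{-s\Delta t}\,\Pi_hK\hat y^{n-1}.$$
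A nonzero fixed point of $\mathcal M(s)$ gives a nonzero solution of (2.1)–(2.2) of the form $e^{st_n}$ times a periodic sequence. We claim that (3.6) holds for small $h$, with $C_0$ and $R_0$ independent of $h$ and of $q$.

The first bound follows from (3.5). For the second, take $\mu$ from Lemma 3.1 for a rate between $\gamma_0$ and $\gamma_L$. Multiply (3.4) by $e^{-2s_1t_{n+1}}$ and sum over a period. This gives $\|\mathcal M(s_1)\|_\mu\le(1+Ch)\|K\|_\mu$, which stays away from $1$.

For the third bound, let $H_R$ be the projection onto the harmonics $e^{\mathrm ir\theta n}$ with $R<|r|\le P/2$. By (3.2) and (3.5), the differences $\hat w^{n,k}-\hat w^n$ and $\hat w^{n+1}-\hat w^n$ have norm at most $Ch^{1/4}\|\hat u\|_{\rm per}$. For these harmonics, $|e^{\mathrm ir\theta}-1|\ge2R\theta/\pi$. Hence $v=H_R\hat w$ satisfies
$$\|v\|_{\rm per}\le C\big(\kappa^{-1/4}R^{-1}+h^{1/4}\big)\|\hat u\|_{\rm per}.$$

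Given $\eta>0$, choose compact sets $\Sigma_i\subset\Gamma_i^+\cap\{\sigma_i>0\}$ such that $K$, restricted to functions vanishing on the $\Sigma_i$, has norm at most $\eta$. This is possible because $K$ is compact. The set $\Sigma_i$ is disjoint from $Z_i$. Let $\psi_i$ be a smooth cutoff that equals $1$ near $\Sigma_i$ and $0$ near $Z_i$.

Near the support of $\psi_i$ the scheme does not depend on $n$, so $v$ satisfies it there. Consequently $\psi v$ solves the perturbed Lax–Wendroff scheme with zero inflow and $\hat b=0$. Its source is a commutator, and $\|\hat f\|_{\rm per}\le C_\eta\|v\|_{\rm per}$. Applying (3.5) again gives
$$\|H_R\mathcal M(s)\|\le C\eta+C_\eta\big(\kappa^{-1/4}R^{-1}+h^{1/4}\big).$$
Choose first $\eta$ and then $R$ so that this is at most $1/4$ for small $h$.

Finally, approximate $K$ in norm by an operator $K_0$ of finite rank. Let $\mathcal P$ project onto the sequences with harmonics $|r|\le R$ and values in $\Pi_h\operatorname{ran}K_0$. If $\|K-K_0\|$ is small enough, (3.6) follows.

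Lemma 3.6 now fixes $\varepsilon_*$. It remains to find one such $q$ and an approximate fixed point of $\mathcal M(s_0)$.

**Part III: Tubes and amplitudes.** Let $\varepsilon>0$. Almost every characteristic enters and leaves through the interior of a face. We can therefore choose finitely many disjoint open subsets of $X$, called *tubes*, with the following properties.

- Each tube belongs to one component, has one entry face and one exit face, and stays away from the edges of $\Omega$.
- On each tube, $|\tau-\tau_0|\le\min(\varepsilon,\tau_0/4)$ for a constant $\tau_0$.
- Each tube carries vectors $z,z'\in\mathbb C^N$ with $0<|z'|\le\rho|z|$, and a smooth cutoff $0\le\chi\le1$ with compact support in the tube, such that
$$\Big\|TF-\sum_{\rm tubes}\chi z\Big\|+\Big\|F-\sum_{\rm tubes}\chi z'\Big\|\le\varepsilon .\tag{3.8}$$

This is approximation by simple functions, using (3.1). For $d=1$, a tube is a single characteristic and $\chi=1$.

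Fix a tube and drop the index $i$. Let $k$ and $k'$ be the directions of its entry and exit faces, with equations $x_k=x^{\rm in}$ and $x_{k'}=x^{\rm out}$. In the tube, $\sigma$ is affine. We extend $\sigma$ and $\chi$ along the characteristics slightly beyond $\Omega$.

A Lax–Wendroff sweep in direction $r$ multiplies $e^{-\mathrm i\vartheta x_r/h}$ by
$$1+\mathrm i\nu_r\sin\vartheta-\nu_r^2(1-\cos\vartheta)=\exp\Big(\mathrm i\Omega_r(\vartheta)-\tfrac34c_r(\nu_r\vartheta)^4+O(\vartheta^6)\Big),\tag{3.9}$$
where $\Omega_r(\vartheta)=\nu_r\vartheta-c_r(\nu_r\vartheta)^3+O(\vartheta^5)$ is real and odd. Define the small numbers $\vartheta_{\beta r}$ by $\Omega_r(\vartheta_{\beta r})=p_\beta\theta$. For $1\le\beta\le N$, introduce the phases
$$\varphi_\beta^{\rm in}=p_\beta\theta n-\vartheta_{\beta k}\frac{x_k-x^{\rm in}}h,\qquad \varphi_\beta^{\rm out}=p_\beta\theta n-\vartheta_{\beta k'}\frac{x_{k'}-x^{\rm out}}h,$$
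and one oblique phase
$$\varphi_0=\sum_{r=1}^d\Big(p_0\theta n-\vartheta_{0r}\frac{x_r}h\Big).$$
All of them are $P$-periodic modulo $2\pi$, and all satisfy the exact discrete dispersion relation. By (3.9), each of these $2N+1$ waves is damped at a rate $\kappa\alpha+o(1)$, with its own constant $\alpha\in(0,\alpha_*]$. Let $\mathbf a$ be the diagonal matrix of these constants.

Choose intervals $I_1<I_2$ and a smooth function $0\le\zeta\le1$ that vanishes on $I_1\cup I_2$. We require $\{\zeta\ne1\}$ to be a subset of $(\tau_0/4,\tau_0/2)$ of measure at most $\varepsilon^2$. Let the amplitudes $\mathbf z=(z^{\rm in},z_0,z^{\rm out})$ solve
$$\dot{\mathbf z}=-\kappa\zeta(\sigma)\,\mathbf a\mathbf z-\mathcal A[Q(\sigma,\cdot)]\mathbf z,\qquad\mathbf z(0)=(z,0,0).\tag{3.10}$$
The control $Q$ is supported in $I_1\cup I_2$. On $I_1$ it depends on $(\varphi_0,\varphi^{\rm in})$, and $\mathcal A$ acts on $(z_0,z^{\rm in})$. On $I_2$ it depends on $(\varphi_0,\varphi^{\rm out})$, and $\mathcal A$ acts on $(z_0,z^{\rm out})$.

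By Lemma 3.5, we can use $I_1$ to transfer $z^{\rm in}$ completely into $z_0$, losing a factor $\rho_1$. We can then use $I_2$ to transfer $z_0$ completely into any nonzero $z^{\rm out}$ with $|z^{\rm out}|\le\rho_1|z_0|$. The damping term in (3.10) costs at most a further factor $\rho_1$ in total. Since $|z'|\le\rho_1^3|z|$, we can arrange that
$$\mathbf z(\tau_0)=(0,0,z').$$
Moreover $|\mathbf z(\sigma)|\le|z|$ for $\sigma\ge0$.

Now define the viscosity. In sweep $k$ where $\sigma\in I_1$, and in sweep $k'$ where $\sigma\in I_2$, put
$$q=\nu^2+\frac{2\nu^2\Delta t}{\theta^2}\,\tilde\chi(x)\,Q(\sigma(x),\varphi),\tag{3.11}$$
evaluated at the centers of the interfaces. Here $\nu$ is the Courant number of the sweep, and $\tilde\chi\ge0$ is a cutoff in the tube that equals $1$ near the support of $\chi$. Elsewhere put $q=\nu^2$.

Since $\Delta t/\theta^2=O(h^{1/2})$, this coefficient is admissible for small $h$ and obeys the bound in the theorem. It differs from $\nu^2$ only inside $Z_i$ and away from $\partial\Omega$, so Part II applies to it.

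**Part IV: The approximate solution.** The tubes and controls are now fixed, and $h\to0$. Constants in $O(\cdot)$ and $o(\cdot)$ may depend on the controls. Constants denoted by $C$ do not, and they do not depend on $\varepsilon$. Put
$$\hat w_*^n=\chi(x)\,e^{-s_0\sigma}\,V_{\mathbf z(\sigma)}(\varphi^n),$$
where $V_{\mathbf z}$ is the sum of all $2N+1$ waves. Let $S^n$ be one time step on the infinite grid. We compute the defect $e^{-s_0\Delta t}S^n\hat w_*^n-\hat w_*^{n+1}$.

The Lax–Wendroff part advances each phase exactly and damps the wave according to (3.9). It transports the smooth envelope with velocity $a$, up to an error $O(h\theta)$.

In a controlled sweep, a difference quotient acts on functions of the active phases as $-(\theta/\nu)\partial_p$, to leading order. Derivatives of the envelope are smaller by a factor $h/\theta$. So (3.11) contributes
$$\Delta t\,\chi e^{-s_0\sigma}\partial_p(Q\partial_pV_{\mathbf z})+o(\Delta t).$$
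The other sweeps alter this term only by $O(\theta\Delta t)$. Its mean over the phases is zero, and its first harmonics are given by $-\mathcal A[Q]\mathbf z$. Using (3.10), we find that the defect equals
$$\Delta t\,\chi e^{-s_0\sigma}(\zeta-1)V_{\kappa\mathbf a\mathbf z}+\Delta t\sum_\ell f_\ell(x)e^{\mathrm i\ell\cdot\varphi^n}+o(\Delta t),\tag{3.12}$$
uniformly. The sum runs over both control intervals and over the harmonics $\ell$ in (3.7). The functions $f_\ell$ are smooth, independent of $h$ and supported away from $\partial\Omega$.

Dispersion removes this sum. For the harmonic $\ell$ on $I_1$, expanding $\Omega_r$ gives
$$\Omega_k\Big(\sum_\beta\ell_\beta\vartheta_{\beta k}\Big)+\sum_{r\ne k}\Omega_r(\ell_0\vartheta_{0r})-\ell\cdot(\varphi^{n+1}-\varphi^n)=-\theta^3\,\Xi^{ik}_\ell(p)+O(\theta^5).$$
The same holds on $I_2$ with $k'$ in place of $k$. So the defect of $f_\ell e^{\mathrm i\ell\cdot\varphi}$ is $-\mathrm i\theta^3\Xi_\ell f_\ell e^{\mathrm i\ell\cdot\varphi}+O(h)$. By (3.7), we may add to $\hat w_*$ the correctors
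$$\frac{\Delta t}{\mathrm i\theta^3\,\Xi_\ell}\,f_\ell\,e^{\mathrm i\ell\cdot\varphi}=O(h^{1/4}).$$
They cancel the sum in (3.12), and their remaining defect is $O(h^{5/4})$.

Sum the corrected functions over all tubes. By the choice of $\zeta$, the total defect, divided by $\Delta t$, has $L^2$ norm at most $C\varepsilon+o(1)$.

**Part V: Closing the loop.** Restrict the corrected function and its intermediate sweeps to $\Omega$. Define $\hat u$ so that $\nu\hat u$ is the inflow flux computed on the infinite grid. At the outflow faces, the flux on the infinite grid differs from $\nu$ times the adjacent cell value by $O(\theta)$. The restriction therefore solves the perturbed scheme at $s=s_0$, with
$$\|\hat f\|_{\rm per}\le C\varepsilon+o(1),\qquad\|\hat b\|_{\rm per}=o(1).$$
By (3.5), its output differs from the exact response $\hat y$ to $\hat u$ by at most $C\varepsilon+o(1)$.

On the entry and exit faces, the relevant phases equal $p_\beta\theta n$. With (3.8), we obtain
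$$\hat u^n=\operatorname{Re}\sum_{\beta=1}^N(TF)_\beta\,e^{\mathrm ip_\beta\theta n},\qquad \hat y^n=e^{\gamma_1\tau}\operatorname{Re}\sum_{\beta=1}^NF_\beta\,e^{\mathrm ip_\beta\theta n},$$
up to errors of norm $C\varepsilon+o(1)$. The operator $K$ maps the second expression to the first, because $T=Ke^{\gamma_1\tau}$. Moreover, $\Pi_h\to I$ strongly, and a shift by one step changes these expressions by $O(\theta)$. Hence
$$\|\hat u-\mathcal M(s_0)\hat u\|_{\rm per}\le C\varepsilon+o(1),\qquad\|\hat u\|_{\rm per}\ge2^{-1/2}\|TF\|-C\varepsilon-o(1).$$

Choose $\varepsilon$ small in terms of $\varepsilon_*$, and then $h$ small. Lemma 3.6 gives a nonzero fixed point of $\mathcal M(s)$ with $\operatorname{Re}s>-\gamma$. The real or the imaginary part of the corresponding solution satisfies $\limsup e^{\gamma t_n}W_n=\infty$. ∎

## 4. Proof of Theorem 2.2

Testing Problem 2 with $e^{\mu_i}w_i$ and using Young's inequality gives
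$$\frac d{dt}\|w\|_\mu^2+\|\sqrt q\,\nabla w\|_\mu^2\le\big(-2\gamma+q_*\|\nabla\mu\|_\infty^2\big)\|w\|_\mu^2+\|u\|_\mu^2-\|y\|_\mu^2,\tag{4.1}$$
whenever $a_i\cdot\nabla\mu_i\le-2\gamma$ and $q_i\le q_*$. Together with Lemma 3.1, this proves statement 1.

For statement 2 there is no dispersion. It is replaced by the principle of the counterflow heat exchanger, namely that pairwise averaging can approximate an exchange. This principle is known in physics [9, 13]. On $\mathbb T^d=(\mathbb R/\mathbb Z)^d$, let
$$\mathcal L_Q=\sum_ka_k^{-2}\,\partial_k(Q\,\partial_k\,\cdot\,).$$
Write $g\prec f$ if $f$ and $g$ have the same mean and their decreasing rearrangements satisfy $\int_0^tg^*\le\int_0^tf^*$ for all $t\in[0,1]$.

**Lemma 4.1.** *Let $d\ge2$. Let $f$ and $g$ be constant on the cubes of a uniform grid on $\mathbb T^d$, with $g\prec f$. Then $g$ is an $L^2$ limit of functions $e^{\mathcal L_{Q_L}}\cdots e^{\mathcal L_{Q_1}}f$ with smooth $Q_j>0$.*

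*Proof.* The strong closure $\mathcal S$ of these products is a semigroup of contractions.

Let $O$ be a connected open set whose boundary has measure zero. Choose a smooth $Q\ge0$ with $\{Q>0\}=O$. By monotone convergence of forms [15], $e^{t\mathcal L_{Q+\eta}}\to e^{t\mathcal L_Q}$ strongly as $\eta\downarrow0$, where $\mathcal L_Q$ is the Friedrichs extension. Its kernel consists of the functions that are constant on $O$. Letting $t\to\infty$ shows that averaging over $O$ belongs to $\mathcal S$.

Since $d\ge2$, two cubes can be joined by a tube of arbitrarily small volume. So averaging over the union of any two cubes belongs to $\mathcal S$.

Now take two equal cubes with values $1$ and $0$, and split each into $n$ equal subcubes. Average subcube $i$ of the first with subcube $j$ of the second, for all pairs $(i,j)$ in lexicographic order. The value $x_{ij}$ after step $(i,j)$ satisfies
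$$x_{ij}=\tfrac12(x_{i,j-1}+x_{i-1,j}),\qquad x_{i0}=1,\qquad x_{0j}=0 .$$
So $x_{ij}$ is the probability that a fair coin shows $j$ heads before $i$ tails. By the law of large numbers, the final values $x_{in}$ and $x_{nj}$ tend in mean square to $0$ and $1$. In the limit the two values are exchanged, and by linearity this holds for any two values.

Exchange only a fraction $t$ of the subcubes, and then average over each cube. This realizes, up to an arbitrarily small error, the map
$$(f_1,f_2)\mapsto\big((1-t)f_1+tf_2,\ tf_1+(1-t)f_2\big).$$
By the Hardy–Littlewood–Pólya theorem [10, Lemma 2.B.1], finitely many such maps carry $f$ to $g$. ∎

*Proof of Theorem 2.2, statement 2.* Take $s_0$, $s_1$, $\mathcal U$, $F$ and $\rho$ as in Part I above, and regard $F$ as $\mathbb R^{2N}$-valued.

**Part I: The profile.** There is a continuous map $\phi_0:\mathbb T\to S^{2N-1}$ that carries Lebesgue measure to the uniform distribution. To obtain it, run forth and back along a measure-preserving space-filling curve in a cube. Then apply spherical coordinates, with the angles reparametrized to preserve measure.

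For all unit vectors $z$, the functions $z\cdot\phi_0$ have the same symmetric distribution. Put $\Phi(t)=\int_0^t(z\cdot\phi_0)^*$. This function is concave and vanishes at $0$ and $1$, so $\Phi(t)\ge2\Phi(\frac12)\min(t,1-t)$. Let $\eta_0=(1-\rho)\Phi(\frac12)$.

Suppose that $|z'|\le\rho|z|$. Suppose also that $f$ and $g$ have mean zero on $\mathbb T^d$ and are uniformly within $\eta_0|z|$ of $z\cdot\phi_0(\varphi_k)$ and $z'\cdot\phi_0(\varphi_{k'})$, respectively. Then
$$\int_0^t(f^*-g^*)\ge|z|\big[(1-\rho)\Phi(t)-2\eta_0\min(t,1-t)\big]\ge0,$$
so $g\prec f$.

Choose a trigonometric polynomial $\phi$ of mean zero that is uniformly within $\eta_0/3$ of $\phi_0$. Then choose $\kappa>0$ so small that, for every component and every direction $k$, the operators $e^{\pm\kappa t\mathcal L_1}$ with $0\le t\le\max\tau$ change $\phi(\varphi_k)$ by at most $\eta_0/3$.

**Part II: The loop operator.** Let $\omega$ be large. Consider small viscosities of period $1/\omega$ in time that equal $\kappa\omega^{-2}$ outside $Z_i$.

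Estimate (4.1), with the weights used for Lemma 3.4, shows that the open loop decays faster than every rate $-\operatorname{Re}s$ with $s\in\mathcal U$. So the periodic response exists and is holomorphic in $s$. It satisfies the analogue of (3.5), with $\|\sqrt q\,\nabla\hat w\|_{\rm per}^2$ as the dissipation. Put $\mathcal M(s)\hat u=K\hat y$. The first two bounds in (3.6) follow as before.

For the third, note that outside $Z_i$ the Fourier coefficient $v_r$ of $\hat w_i$ solves
$$(2\pi\mathrm ir\omega+s)v_r+a_i\cdot\nabla v_r=\kappa\omega^{-2}\Delta v_r,$$
with the Neumann condition on $\Gamma_i^+$. There we also have $\|\nabla\hat w_i\|_{\rm per}\le C\kappa^{-1/2}\omega\|\hat u\|_{\rm per}$.

Let $\tilde\psi_i$ be a cutoff that vanishes near $Z_i$ and equals $1$ on the support of $\psi_i$. Test with $\tilde\psi_i^2\bar v_r$ and take imaginary parts. This gives
$$\sum_{|r|>R}\|\tilde\psi_iv_r\|^2\le C_{\kappa,\eta}R^{-1}\|\hat u\|_{\rm per}^2 .$$
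Test with $\psi_i^2\bar v_r$ and take real parts. This bounds the trace of $v_r$ on $\Sigma_i$ by $C_\eta\|\tilde\psi_iv_r\|$. Compactness of $K$ now gives (3.6) as in Section 3.4, with constants independent of $\omega$ and of the viscosity. This fixes $\varepsilon_*$.

**Part III: The approximate solution.** Choose tubes as in (3.8), and fix one. Take smooth nonnegative functions $\zeta_0,\zeta_1,\dots,\zeta_L$ of $\sigma$ with disjoint supports. We require that $\zeta_0\le1$, that $\zeta_0=1$ outside $(\tau_0/4,\tau_0/2)$, and that $\zeta_1,\dots,\zeta_L$ are consecutive bumps of integral one in a gap of the support of $\zeta_0$. Put
$$Q^0=\kappa\zeta_0+\sum_{j\ge1}\zeta_jQ_j,$$
and let $V$ be the smooth solution of
$$\partial_\sigma V=\mathcal L_{Q^0}V,\qquad V(0,\varphi)=z\cdot\phi(\varphi_k).$$

Let $t_1$ and $t_2$ be the integrals of $\zeta_0$ over the parts of $[0,\tau_0]$ before and after the gap. By Part I, the averages of
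$$f=e^{\kappa t_1\mathcal L_1}\big(z\cdot\phi(\varphi_k)\big),\qquad g=e^{-\kappa t_2\mathcal L_1}\big(z'\cdot\phi(\varphi_{k'})\big)$$
over any sufficiently fine grid satisfy the hypothesis of Lemma 4.1. So we can choose $L$ and the $Q_j$ such that, throughout the tube,
$$\|V(\tau,\cdot)-z'\cdot\phi(\varphi_{k'})\|_{L^2(\mathbb T^d)}\le C\varepsilon|z| .$$
Put $Q=Q^0+\varepsilon'(1-\zeta_0)$, which is positive. Choose $\varepsilon'>0$ so small that $|(\mathcal L_Q-\mathcal L_{Q^0})V|\le\varepsilon|z|$.

Now substitute $\varphi_r=\omega(t-x_r/a_r)$ for $r=1,\dots,d$. With a cutoff $0\le\tilde\chi\le1$ as in (3.11), define
$$q=\omega^{-2}\big(\tilde\chi\,Q(\sigma,\varphi)+(1-\tilde\chi)\kappa\big),\qquad \hat w_*=\chi\,e^{-s_0\sigma}V(\sigma,\varphi),$$
and put $q=\kappa\omega^{-2}$ outside the tubes. The phases are constant along characteristics. So the sum of the functions $e^{s_0t}\hat w_*$ solves the differential equation with a defect of norm $C\varepsilon+O(\omega^{-1})$, after division by $e^{s_0t}$. The diffusive boundary fluxes are $O(\omega^{-1})$.

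By Dirichlet's approximation theorem, we can let $\omega\to\infty$ along a sequence on which all the numbers $\omega/a_{ir}$ tend to $0$ modulo $1$. On both faces in direction $r$ we then have $\varphi_r=\omega t+o(1)$ modulo $1$. Mean squares over a face and a period converge to mean squares over $\mathbb T^d$. Hence the input and the exact output are
$$TF\cdot\phi(\omega t)\qquad\text{and}\qquad e^{\gamma_1\tau}F\cdot\phi(\omega t),$$
up to errors of norm $C\varepsilon+o(1)$, with $C$ independent of the controls.

The operator $K$ maps the second expression to the first. The norm of the first is a fixed positive number, because $\phi$ is close to $\phi_0$. For small $\varepsilon$ and large $\omega$, Lemma 3.6 gives a nonzero solution $e^{st}\hat w$ with periodic $\hat w$ and $\operatorname{Re}s>-\gamma$. Its real or imaginary part is the required solution. Since $q=O(\omega^{-2})$, the proof is complete. ∎

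## 5. Examples

**Example 5.1 (One sensor and one actuator).** Let $Ky=b\int_Xcy$ with bounded $b$ and $c$. The Cauchy–Schwarz inequality, together with the weights $E=(|c|e^{\gamma\tau}+\eta)/(|b|+\eta)$ as $\eta\downarrow0$, gives
$$\rho_2(T_\gamma)=\int_X|bc|\,e^{\gamma\tau}.$$
The characteristic equation of Problem 1 is $\int_Xbc\,e^{-s\tau}=1$. Variable viscosity can thus remove all cancellation from this integral.

For a concrete case take $d=2$, $m=1$, $a=(1,\frac12)$ and $\beta>0$. Set
$$u(t,0,x_2)=\beta\int_{1/2}^1\operatorname{sign}\big(\xi-\tfrac34\big)\,w(t,1,\xi)\,d\xi\qquad\text{for }0<x_2<\tfrac12,$$
and $u=0$ on the rest of the inflow boundary. For $t>1$ the measured profile is constant in $\xi$, so $u=0$. Every solution of Problem 1 therefore vanishes for $t\ge2$.

However, $\gamma_L=\log(2/\beta)$. For $\beta>2$, arbitrarily small viscosities produce exponential growth at any rate below $\log(\beta/2)$. This happens both in Problem 2 and in the scheme.

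**Example 5.2 (One dimension).** Let $\rho_0(K)$ be the largest spectral radius of $UK$ over diagonal unitary matrices $U$. If $\rho_0(K)<1$, Problem 1 is exponentially stable for all velocities [6, Chapter 9]. For $m\ge6$ there are real matrices with $\rho_0(K)<\rho_2(K)$, see [5]. After scaling, $\rho_0(K)<1<\rho_2(K)$. Such a feedback is stable for every choice of velocities. Yet by Corollary 2.4 it is destabilized, on every fine grid, by a Lax–Wendroff scheme with an additional viscosity coefficient of size $O(h^{1/2})$.

## 6. Outlook

For constant velocities, no source term and compact linear feedback, the weighted Lyapunov functions describe exactly the decay that survives variable viscosity. Any proof of stability for the family (2.1)–(2.2) that uses only the bounds on $q$ must therefore assume a condition at least as strong as $\rho_2(K)<1$.

Several cases remain open. Statement 2 of Theorem 2.2 is proved only for $d\ge2$. We do not treat source terms, variable velocities, or noncompact feedback such as the pointwise coupling of opposite faces for $d\ge2$. It is also open whether a specific limiter can attain the worst-case rate.
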